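# THE INFORMATION CAPACITY OF THE BRAIN-STATE-IN-A-BOX MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much information the attractors of a saturated linear map of $[0,1]^N$ can hold. An attractor is a linearly stable fixed point at which no neuron is at a corner of the transfer function. The number of different sets of faces that can carry the attractors is $3^{(1+o(1))N^3}$. When $n=o(N)$, all of this capacity is available for storing arbitrary sets of binary words of length $n$ on $n$ visible neurons, with no spurious words and with every orbit convergent. In particular, $(1+o(1))(2^n/\log_2 3)^{1/3}$ neurons suffice to store any nonempty subset of $\{0,1\}^n$, and almost every subset needs that many. The weights are real numbers of unrestricted precision and need not be symmetric.

## 1. INTRODUCTION

The Brain-State-in-a-Box model [2] updates a network of $N$ neurons by a linear map followed by saturation, and its attracting fixed points serve as memories. The synthesis problem asks for a network with prescribed memories and as few others as possible [12]. Botelho [7] proved that a network on $[0,1]^N$ without bias and with finitely many fixed points has at most $3^N-2^N+1$ of them, and described the extremal networks by signs of determinants. In those networks only vertices are stable. She suggested that the fixed points inside the other faces could be regarded as conditional memories.

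This raises two questions. The extremal class is one arrangement of fixed points among the faces. How many arrangements are there? And do the fixed points inside faces let a network store more than its vertices can?

For binary threshold neurons, Abu-Mostafa and St. Jacques [1] measured capacity by the logarithm of the number of distinct networks and found the order $N^3$. Baldi and Vershynin [3] obtained $(1+o(1))N^3$ bits for unrestricted weights. These results count update rules, and do not say that a given list of that many bits can be stored. For feedforward piecewise linear networks, the VC-dimension bounds in [4] give the same order up to constant factors. Networks with exponentially many memories are constructed in [8] and [16], but those memories cannot be chosen freely. Self-connections in the Hebbian model fix many patterns at the cost of error correction [15].

We answer both questions. The capacity of the saturated linear model is $(\log_2 3+o(1))N^3$ bits, whereas vertices alone give at most $(1+o(1))N^3$ bits (Theorem 3.1 and Corollary 3.1). The main result, Theorem 3.2, shows that the full capacity can be filled with arbitrary data, provided the stored words are short compared with $N$. The networks have no spurious words, all their orbits converge, and they can follow any prescribed rule of recall, although recall may take exponential time. We obtain the asymptotically exact size of the smallest such memory in the worst case (Corollary 3.2). We know of no earlier sharp constant for these problems.

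Several tools come from earlier work. The upper bound counts sign conditions, as in [11]. Isolating points in thin slabs is an idea of Baum [6]. Lemma 3.1 adapts the argument of Odlyzko [14], which Zuev [19] used to count threshold functions. Lemma 4.1 uses an iterated fold of the kind familiar from deep networks [18]. Long lists are compressed by Lupanov's local coding [13] and enumerative coding [9]. The recall rule is kept in a real weight, as in [17].

## 2. BASIC DEFINITIONS AND NOTATION

Let $\sigma(u)=\min\{1,\max\{0,u\}\}$, applied to vectors by components. A *network* with $N$ neurons is a map
$$T(x)=\sigma(Wx+b),\qquad x\in[0,1]^N.$$
The $i$-th component of $Wx+b$ is the *input* of neuron $i$. The network is *homogeneous* if $b=0$, which is the model of [7]. The origin is denoted by $O$, and a prime on a state variable denotes its next value.

The cube is the disjoint union of $3^N$ *faces*. A face is obtained by requiring each coordinate to equal $0$, to equal $1$, or to lie in $(0,1)$. Coordinates of the last kind are *free*. If $S$ is the set of free coordinates, $W_S$ is the corresponding principal submatrix.

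**Definition 2.1.** A fixed point is *regular* if no input equals $0$ or $1$ and $\det(I-W_S)\neq0$. A regular fixed point is *hyperbolic* if $W_S$ has no eigenvalue of modulus $1$. It is an *attractor* if all eigenvalues of $W_S$ have modulus less than $1$. The conditions on $W_S$ are void when $S=\emptyset$.

Near a regular fixed point $T$ is affine, and its nonzero eigenvalues are those of $W_S$. Hence attractors are asymptotically stable and survive small changes of the weights.

**Definition 2.2.** The *fixed point pattern* of a network is the set of faces containing a regular fixed point. Its *attractor pattern* is the set of faces containing an attractor.

**Definition 2.3.** Call the first $n$ neurons *visible*. A state *displays* the vector of its visible coordinates. A network *stores* $X\subset\{0,1\}^n$ if the set of vectors displayed by its attractors is exactly $X$.

For $1\le m\le 2^n$, let
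$$M(n,m)=\sum_{j=1}^m\binom{2^n}{j}$$
be the number of nonempty sets of at most $m$ words. Logarithms without a subscript have base $2$.

**Remark 2.1.** A bias can be removed at the cost of one neuron.

Given a network with $N-1$ neurons, add a neuron $x_N$ with input $2(x_1+\dots+x_N)$, and replace $b$ by $bx_N$. On every orbit other than that of $O$, the coordinate $x_N$ becomes positive and then at least doubles until it reaches $1$, where it stays. On $\{x_N=1\}$ we recover the given network, with the same regular fixed points and attractors. The point $O$ is not regular.

A network can also be padded with neurons of constant input $-1$.

## 3. NETWORKS WITH A MAXIMUM AMOUNT OF STORED INFORMATION

We begin with the upper bound.

**Theorem 3.1.** *Networks with $N$ neurons have at most $3^{N^3+O(N^2\log N)}$ fixed point patterns, and the same bound holds for attractor patterns. The number of possible sets of attracting vertices is at most $2^{N^3+O(N^2\log N)}$.*

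*Proof:* Fix a face with free set $S$, and put $D_S=\det(I-W_S)$. If $D_S\neq0$, the equations $x_i=(Wx+b)_i$, $i\in S$, have one solution in the affine hull of the face. Let $u_1,\dots,u_N$ be the inputs at this solution. By Cramer's rule, $D_Su_i$ and $D_S(u_i-1)$ are polynomials in $(W,b)$. Their signs and the sign of $D_S$ decide whether the face contains a regular fixed point.

Put $E_S=\det(I-W_S\otimes W_S)$. If $E_S=0$, the spectral radius of $W_S$ is at least $1$. If $E_S\ne0$, it differs from $1$. Therefore, on a connected set where $E_S$ has constant sign, the spectral radius is either always or never less than $1$.

We have listed $s\le(2N+2)3^N$ polynomials of degree at most $d=N^2+1$ in $k=N^2+N$ variables. By [5], the sets on which such polynomials have prescribed signs in $\{-,0,+\}$ have altogether at most
$$\sum_{j=0}^k\binom sj4^jd(2d-1)^{k-1}\le(k+1)(8sd)^k$$
connected components. Both patterns are constant on each component. For the last assertion, use only the $2^N$ vertices. $\square$

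The next theorem shows that this bound is attained by arbitrary data.

**Theorem 3.2.** *For every $\varepsilon>0$ there is $\delta>0$ with the following property. Suppose that*
$$1\le n\le\delta N\qquad\text{and}\qquad \log_3M(n,m)\le(1-\varepsilon)N^3 .$$
*Let $X\subset\{0,1\}^n$ be nonempty with $|X|\le m$, and let $\Phi:\{0,1\}^n\to X$ be any map. Then there is a homogeneous network with $N$ neurons such that:*

1. *It stores $X$.*
2. *Every orbit other than that of $O$ converges to a fixed point displaying a word of $X$.*
3. *For each $y\in\{0,1\}^n$, the orbit of $(y,0,\dots,0,1)$ converges to an attractor displaying $\Phi(y)$.*

For example, $\Phi(y)$ may be a word of $X$ nearest to $y$. The proof is given in Section 5.

**Corollary 3.1.** *The number of attractor patterns and the number of fixed point patterns of networks with $N$ neurons are both $3^{(1+o(1))N^3}$. The same holds for homogeneous networks.*

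*Proof:* Take $n=\lfloor\sqrt N\rfloor$ and the largest $m$ allowed in Theorem 3.2. Since $M(n,m+1)\le(1+2^n)M(n,m)$, we have $\log_3M(n,m)\ge(1-\varepsilon)N^3-n$. By statements 1 and 2, either pattern of the resulting network determines $X$. Let $\varepsilon\to0$ and apply Theorem 3.1. $\square$

**Corollary 3.2.** *Let $N(n,m)$ be the least $N$ such that every nonempty set of at most $m$ words of length $n$ is stored by some network with $N$ neurons. If $n^{-3}\log M(n,m)\to\infty$, then*
$$N(n,m)=(1+o(1))\big(\log_3M(n,m)\big)^{1/3},$$
*and all but a vanishing fraction of these sets need asymptotically this many neurons. In particular, $N(n,2^n)=(1+o(1))(2^n/\log 3)^{1/3}$.*

*Proof:* Theorem 3.2 gives the upper bound. The attractor pattern determines the stored set, so Theorem 3.1 gives the lower bound for almost all sets. $\square$

By the last part of Theorem 3.1, networks whose attractors are all vertices need, for almost all these sets, at least $(\log 3)^{1/3}-o(1)\approx1.166$ times as many neurons.

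The following lemma will let a single neuron recognize almost $N$ configurations of the other neurons. By a *simplex* in $\mathbf R^w$ we mean a set of $w+1$ affinely independent points.

**Lemma 3.1.** *Let $0<\theta<1$, and let $Q\subset\mathbf R^w$ be a finite set on which the last coordinate takes exactly the values $0,\frac12,1$. Let $s$ be sufficiently large, $s'\ge\theta s$, and $1\le k\le(1-\theta)ws$. Given simplices $\Sigma_{\mu,j}\subset Q$ for $\mu\le k$ and $j\le s$, there are points*
$$q^\mu\in\Sigma_{\mu,1}\times\dots\times\Sigma_{\mu,s}\times Q^{s'}\qquad(\mu=1,\dots,k)$$
*and an affine function whose zeros in $Q^{s+s'}$ are exactly these points.*

*Proof:* Choose $p^\mu\in\prod_j\Sigma_{\mu,j}$ uniformly and independently. Let $A$ be the affine span of $p^1,\dots,p^{\mu-1}$, and let $A_j$ be its projection on the first $j$ factors. The fibers of $A_j\to A_{j-1}$ have dimensions $d_j$ with $\sum d_j=\dim A\le(1-\theta)ws$. Thus $d_j<w$ for at least $\theta s$ indices.

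A proper affine subspace of $\mathbf R^w$ misses a point of every simplex. Revealing the factors in order gives
$$\Pr(p^\mu\in A)\le\big(w/(w+1)\big)^{\theta s}.$$
For large $s$ we may therefore fix affinely independent points $p^1,\dots,p^k$.

Let $\mathcal A$ be the set of $\alpha\in\mathbf R^k$ that have at least two nonzero entries and satisfy $\sum\alpha_\mu=1$ and $\sum\alpha_\mu p^\mu\in Q^s$. By independence, $|\mathcal A|\le|Q|^s$. Choose a constant $t_0$ with $(3/\sqrt{t_0})^\theta\le1/(2|Q|)$. Only $O(k^{t_0})$ members of $\mathcal A$ have at most $t_0$ nonzero entries. Indeed, such a member is determined by its support and by a nonsingular linear system of order at most $t_0$ whose entries come from a fixed finite set.

Now extend each $p^\mu$ to $q^\mu$ by $s'$ points of $Q$, with all last coordinates independent and uniform on $\{0,\frac12,1\}$. Let $\zeta_1,\dots,\zeta_k$ be these coordinates in one new factor. If $\alpha$ has $t\ge2$ nonzero entries, then
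$$\Pr\Big(\sum_\mu\alpha_\mu\zeta_\mu\in\{0,\tfrac12,1\}\Big)\le\min\{7/9,\;3/\sqrt t\}.$$
For the first bound, condition on all but two variables with nonzero coefficients. Their nine outcomes give at least five values. For the second, generate each $\zeta_\mu$ by choosing two of the three values and then tossing a fair coin. By Erdős's theorem [10], a sum of $t$ nonzero numbers with independent random signs takes any given value with probability at most $2^{-t}\binom t{\lfloor t/2\rfloor}\le t^{-1/2}$.

Hence the probability that $\sum\alpha_\mu q^\mu\in Q^{s+s'}$ for some $\alpha\in\mathcal A$ is at most
$$2^{-s}+O(k^{t_0})(7/9)^{\theta s}<1.$$
For some choice, the affine span of the $q^\mu$ contains no further point of $Q^{s+s'}$. A generic affine function vanishing on this span has the required zeros. $\square$

## 4. STABILITY PROPERTIES

The neuron $x'=\sigma(2x-\frac12)$ has the fixed points $0,\frac12,1$, and the middle one is unstable. We first show that two extra neurons make all three states usable in a group of $w$ neurons.

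A *cell* consists of neurons $x_0,x_1,\dots,x_w$ and a *controller* $c$. With $v=5c-1\in[-1,4]$, its dynamics is
$$x_j'=\sigma\Big(\Lambda^jv-2\sum_{l<j}\Lambda^{j-l}x_l-\tfrac12\Big),\qquad v'=(1-\eta)v+2\eta\sum_{l=0}^w\Lambda^{-l}x_l, \tag{1}$$
where $\Lambda>5$ and $0<\eta<\frac12$. Since $v'$ always lies in $(-1,4)$, the controller never saturates and (1) defines a network. We call $(x_1,\dots,x_w)$ the *content* of the cell. The unit vectors of $\mathbf R^w$ are denoted by $e_i$.

**Lemma 4.1.** *Given $w$ and $\Lambda$, the following hold for small $\eta$.*

1. *The cell has $3^{w+1}$ fixed points, all hyperbolic. Their contents form a set $Q$ of $3^w$ points, independent of $\eta$, which tends to $\{0,\frac12,1\}^w$ as $\Lambda\to\infty$. The set $Q$ contains every $\frac12e_i$, and its last coordinates are $0,\frac12,1$.*
2. *Every point of $Q$ is the content of an attractor.*
3. *There is a continuous function $V$ that strictly decreases in one step from every state that is not fixed.*
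4. *For each attractor there is an open interval $J\subset(\frac1{10},\frac9{10})$ such that the states with $x=0$ and $c\in J$ converge to it.*

*Proof:* At a fixed point, $v=2\sum_l\Lambda^{-l}x_l\in[0,3]$. Substitution gives
$$x_j=\sigma(2x_j-\tfrac12+\rho_j),\qquad \rho_j=2\sum_{l>j}\Lambda^{j-l}x_l\in\Big[0,\frac2{\Lambda-1}\Big]. \tag{2}$$
The solutions are $x_j=0,\ \frac12-\rho_j,\ 1$, and in none of these cases is the input $0$ or $1$. Solving for $j=w,\dots,0$ gives the count and the description of $Q$.

For fixed $v$, the update of $x$ is a contraction with constant $\frac12$ in the norm $\|x\|=\max_j(5\Lambda)^{-j}|x_j|$. It reaches its fixed point $\xi(v)$ in $w+1$ steps. If $f(u)=\Lambda(u-2\sigma(u-\frac12))$, then $\xi_j(v)=\sigma(f^j(v)-\frac12)$, and
$$G(v):=2\sum_l\Lambda^{-l}\xi_l(v)-v=-\Lambda^{-w-1}f^{w+1}(v).$$
The slope of $f$ is $-\Lambda$ on its middle piece and $\Lambda$ on the other two. So $G$ has slope $-1$ where an even number of the $\xi_j$ are free, and slope $1$ where an odd number are free.

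At $\eta=0$, the Jacobian at one of the fixed points above has the simple eigenvalue $1$, and its other eigenvalues are $0$. In the coordinates $(v,x)$, the left and right eigenvectors for $1$ are $(1,0)$ and $(1,d\xi/dv)$. This eigenvalue therefore becomes $1+\eta\,dG/dv+O(\eta^2)$. For small $\eta$ the point is hyperbolic, and it is an attractor exactly when an even number of the $x_j$ are free. Since $x_0$ can be chosen free or saturated without changing the content, statements 1 and 2 follow.

For statement 3, put
$$V=-\int_0^vG+E^2,\qquad E=\|x-\xi(v)\|,\qquad \Delta=v'-v.$$
With a constant $C$ independent of $\eta$, we have $E'\le E/2+C|\Delta|$ and $|\Delta/\eta-G(v)|\le CE$. Consequently,
$$V'-V\le-\frac{\Delta^2}{\eta}+CE|\Delta|+\frac{\Delta^2}2-\frac{E^2}2+2C^2\Delta^2\le-\Delta^2-\frac{E^2}4$$
for small $\eta$. The right side vanishes only at fixed points.

Finally, $V$ does not depend on $\eta$ and has a strict local minimum at each attractor. Choose a closed ball around the attractor on which this is the only minimum and the only fixed point. The maps (1) have a common Lipschitz constant. Hence a sufficiently small open sublevel set of $V$ in the ball, independent of $\eta$, is mapped into the ball, and so into itself. By statement 3, its orbits converge to the attractor.

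When $\eta=0$, the state with $x=0$ and the attractor's value of $c$ reaches the attractor in $w+1$ steps. For small $\eta$ and nearby $c$, it therefore enters that sublevel set. This proves statement 4. $\square$

Cells will be coupled by very small weights. The next lemma is a standard persistence argument for gradient-like maps.

**Lemma 4.2.** *Let $T_0$ be a product of cells. Let $T_\tau$ be obtained by adding $\tau$ times a fixed affine function to each input. For small $\tau$:*

1. *The fixed points of $T_\tau$ correspond bijectively to those of $T_0$. Corresponding points lie in the same face, are $O(\tau)$ apart, and are both attractors or both not.*
2. *Every orbit of $T_\tau$ converges.*

*Moreover, a given state that converges to an attractor of $T_0$ converges to the corresponding attractor of $T_\tau$ for small $\tau$.*

*Proof:* Take disjoint small open neighborhoods of the fixed points such that, for small $\tau$, the map $T_\tau$ is affine on each and sends no point of one into another. Let $U$ be their union. Each neighborhood contains one hyperbolic fixed point of $T_\tau$, as described in statement 1. By compactness there are no fixed points outside $U$. An orbit that stays in $U$ is a bounded orbit of a hyperbolic affine map, so it converges.

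Let $V$ be the sum of the functions from Lemma 4.1, and let $V_1,V_2,\dots$ be its distinct values at fixed points of $T_0$. Choose $\gamma>0$ such that these values are more than $2\gamma$ apart and $T_0$ lowers $V$ by at least $2\gamma$ outside $U$. For small $\tau$, the map $T_\tau$ has three properties:

- It lowers $V$ by at least $\gamma$ outside $U$.
- It never raises $V$ by as much as $\gamma/4$.
- It lowers $V$ by a fixed positive amount outside the bands $|V-V_j|<\gamma/4$.

Thus the sets $\{V<V_j\pm\gamma/2\}$ are forward invariant, and each orbit visits some band infinitely often. After its first visit to that band, the orbit satisfies $V_j-\gamma/2\le V<V_j+\gamma/2$. It cannot lose $\gamma$ in one step, so it stays in $U$.

The last assertion follows from continuity, since an attractor has a neighborhood that all nearby $T_\tau$ contract into itself in a suitable norm. $\square$

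We next remove unwanted fixed points. A *threshold circuit* is a finite sequence of gates. Each gate outputs $1$ or $0$ according as an affine function of the real inputs and the earlier outputs is positive or negative. The circuit is *defined* at a point if none of these functions vanishes there.

**Lemma 4.3.** *Let a network, called the core, have finitely many fixed points and only convergent orbits. Let a threshold circuit with distinct output gates $a,y_1,\dots,y_n$ be defined at all these fixed points, and call a fixed point accepted if $a=1$ there. Suppose that the accepted fixed points and the accepted attractors give the same nonempty set $X$ of values of $y$.*

*Then adding one neuron for each gate and two further neurons gives a network that stores $X$. All its orbits converge to fixed points displaying words of $X$.*

*Proof:* Replace a gate with affine function $\lambda$ by a neuron with input $\frac12+K\lambda$. Take $K$ so large that all these inputs lie outside $[0,1]$ when the circuit is evaluated at any fixed point of the core. The neurons $y_i$ are the visible ones. Add two neurons
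$$u'=\sigma(2u+2a-\tfrac52),\qquad \kappa'=\sigma(2-8u).$$
Give $\kappa$ outgoing weights so large that $\kappa=1$ forces $y$ to a chosen word of $X$, and forces the other gates and the core to $0$.

If $u\le\frac14$ at some time, then $u=0$ from the next step on. So $\kappa$ becomes $1$, and the orbit reaches a fixed point displaying the chosen word.

Otherwise $\kappa=0$ after the first step, and the core converges to one of its fixed points. By induction along the circuit, the gates eventually take exactly their values at that point. If $a=0$ there, then $u$ would vanish. Hence the point is accepted, and $u$ eventually follows $u'=\sigma(2u-\frac12)$ and converges.

Finally, an accepted attractor, extended by its gate values and by $u=1$, $\kappa=0$, is an attractor of the whole network. This is because all the added inputs lie outside $[0,1]$. $\square$

## 5. CONSTRUCTION OF THE NETWORK

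The weak coupling will displace the fixed points of a product of cells within their faces. We choose it so that certain free coordinates do not move, to first order, at the fixed points that encode the data. Lemma 4.3 then discards the other fixed points.

*Proof of Theorem 3.2:* We choose a small constant $\theta$ depending on $\varepsilon$, then $w,\Lambda,\eta$, and then $\delta$. Since $N\ge1/\delta$, we may assume that $N$ is as large as needed.

**Step 1. Reduction to a list of strings.** We find a set $Z\subset\{0,1\}^\ell$ and a Boolean circuit $\Gamma$ with $|\Gamma|$ gates such that
$$X=\{y:\Gamma(z,y)=1\text{ for some }z\in Z\},\qquad |Z|\,\ell\le(1-\varepsilon+o(1))N^3\log3, \tag{3}$$
$$\ell\ge\log^2N,\qquad \ell+|\Gamma|=O(n)+o(N). \tag{4}$$
Since $M(n,m)\ge2^m-1$, the hypothesis implies $m\le2N^3$.

*Case 1: $n\ge\log^2N$.* Here
$$\log M(n,m)\ge m(n-\log m)=(1-o(1))mn.$$
Take $\ell=n$ and $Z=X$, and let $\Gamma$ test equality.

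*Case 2: $n<\log^2N$.* Regard the words as integers. Split $X$ into consecutive groups of $\lceil\log^3N\rceil$ elements, the last possibly smaller. Encode a group by a header giving its size, minimum and maximum, followed by its lexicographic rank among the subsets of that size of the interval between them.

A header has $O(\log^2N)$ bits and determines the length of the rank. All the headers together take $o(N^3)$ bits. The intervals are disjoint, so the product of the numbers of possible ranks is at most $\binom{2^n}{|X|}$. The total length is therefore at most $\log M(n,m)+o(N^3)$.

Each code has $O(\log^5N)$ bits. Pack whole codes greedily into strings of length $\ell=\lceil\log^6N\rceil$, padding with zeros, and let $Z$ be the set of these strings. Let $\Gamma(z,y)$ test whether $y$ belongs to a group encoded in $z$. This takes time polynomial in $\ell$, so $\Gamma$ can be chosen with $o(N)$ gates. Thus (3) and (4) hold.

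**Step 2. Encoding strings in cells.** A hyperplane contains at most $3^{w-1}$ points of $\{0,\frac12,1\}^w$. We can therefore remove from this grid, one after another, at least $3^{w-1}/(w+1)$ disjoint simplices that avoid the points $\frac12e_i$. Take $\Lambda$ so large that the corresponding subsets of $Q$ are simplices, and that each coordinate of a point of $Q$ is within $1/(4w)$ of its limit.

Label $2^\beta$ of these simplices with the binary strings of length
$$\beta=\lfloor\log(3^{w-1}/(w+1))\rfloor.$$
We take $w$ so large that $\beta\ge(1-\theta)w\log3$ and $w\ge(1-\theta)(w+5)$. Put
$$g=\lceil\ell/\beta\rceil,\qquad r=\Big\lfloor\frac{(1-2\theta)N}{(w+5)g}\Big\rfloor,\qquad s=rg.$$
A sequence of $g$ cells *spells* $z$ if their contents lie in labelled simplices whose labels, concatenated, are $z$ followed by zeros.

The core consists of:

- $s$ *data cells*, divided into $r$ *slots* of $g$ cells;
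- $\lceil\theta s\rceil$ *tag cells*;
- a *buffer* of $g$ cells;
- $n$ *word cells*.

A *record* is an assignment of contents in $Q$ to all data and tag cells.

For each data cell $B$ and each $i\in\{1,\dots,w\}$, we select
$$k=\lfloor(1-\theta)w(s-1)\rfloor$$
records in which $B$ has content $\frac12e_i$. The slot containing $B$ then spells nothing, and the other $r-1$ slots are available. The selected records have $wsk(r-1)$ available slots in all. By (4), both $g$ and $r$ exceed $1/\theta$ when $\delta$ is small. Hence, with an absolute implied constant,
$$wsk(r-1)\,\ell\ge(1-O(\theta))N^3\log 3.$$
For small $\theta$, (3) lets us assign a string of $Z$ to every available slot so that all strings are used.

This prescribes a simplex for every cell of an available slot. Prescribe any simplices for the remaining data cells other than $B$. Apply Lemma 3.1 to the $s-1$ data cells other than $B$ and to the tag cells. It supplies the $k$ selected records for $(B,i)$, together with an affine function $h_{B,i}$ of the contents. Among the records in which $B$ has content $\frac12e_i$, this function vanishes exactly at those $k$ records.

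**Step 3. Coupling and readout.** Add $\tau h_{B,i}$ to the input of neuron $x_i$ of cell $B$, for all $B$ and $i$, where $\tau>0$ is small. By Lemma 4.2, every orbit of the core converges, and each fixed point $x$ is $O(\tau)$ from a fixed point $q$ of the uncoupled cells.

Suppose that $B$ has content $\frac12e_i$ at $q$. At $x$, the other content coordinates of $B$ are still $0$, and the equation of its controller is unchanged. As in (2), we get $x_i=2x_i-\frac12+\tau h_{B,i}(x)$. Therefore, summing over the content of $B$,
$$\sum_{j=1}^wx_j-\frac12=-\tau h_{B,i}(q)+O(\tau^2). \tag{5}$$
If the content of $B$ at $q$ is none of the points $\frac12e_i$, the left side of (5) has absolute value at least $\frac14-O(\tau)$.

We now define the circuit. Let $y_j=1$ exactly when the last content coordinate of the $j$-th word cell exceeds $\frac34$. Let $a=1$ exactly when the following three tests succeed.

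(a) *For some data cell, the left side of (5) has absolute value less than $\tau^{3/2}$.* For small $\tau$, this holds exactly when the record of $q$ is a selected record. The test uses two gates for each data cell and one gate that adds their differences.

(b) *At $q$, the buffer has the same contents as some slot.* Choose a linear form that is injective on $Q^g$. Compare its values on the buffer and on each slot, with tolerance equal to half the least gap between its values. This uses $2r+1$ gates.

(c) *At $q$, the buffer spells a string $z$ with $\Gamma(z,y)=1$.* The content of a cell is identified with $O_w(1)$ gates, so this test uses $O_w(g)+|\Gamma|$ gates.

For small $\tau$, the circuit is defined at every fixed point. At an accepted fixed point, the buffer spells a string from an available slot of a selected record. So $y\in X$ by (3).

Conversely, given $y\in X$, choose $z\in Z$ with $\Gamma(z,y)=1$ and a selected record with a slot spelling $z$. Copy that slot to the buffer and put $y$ in the word cells. By Lemma 4.1, all these contents occur at an attractor of the uncoupled cells, and its continuation is an accepted attractor. Lemma 4.3 now gives a network that stores $X$ and whose orbits all converge to fixed points displaying words of $X$.

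**Step 4. Recall.** Let $H$ be the total number of cells, numbered $B=1,\dots,H$. For each $y\in\{0,1\}^n$, choose an attractor of the uncoupled cells whose continuation is accepted with output $\Phi(y)$. Let $J_{y,B}$ be the interval that Lemma 4.1 gives for its $B$-th cell. Choose an integer $L$, depending only on the cell, such that every $J_{y,B}-\eta/5$ contains an interval $[j/L,(j+1)/L]$.

The map
$$F(R)=\sum_{j=0}^{L-1}(-1)^j\sigma(LR-j)$$
sends each interval $[j/L,(j+1)/L]$ onto $[0,1]$. Put
$$\nu(y)=\sum_i2^{i-1}y_i,\qquad t_y=H(2^n-\nu(y))+2.$$
The times $t_y-B$ are distinct for distinct pairs $(y,B)$. Taking successive preimages under $F$, we find $Y\in[0,1]$ such that
$$F^{t_y-B}(Y)+\eta/5\in J_{y,B}\qquad\text{for all }y,B. \tag{6}$$

With large integers $D$ and $K$, add the following $H+L+4$ neurons:
$$\chi'=\sigma(2),\qquad \iota'=\sigma(H\nu(y)/D-2\chi),\qquad \psi'=\sigma(\psi+\iota+1/D),\qquad \omega'=\sigma(D\psi-H2^n),$$
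$$f_j'=\sigma(LR-j-K\omega)\quad(0\le j<L),\qquad p_B'=\sigma(p_{B-1}-K\omega)\quad(1\le B\le H).$$
Here $y$ is the current visible state, and both $R$ and $p_0$ stand for $\sum_j(-1)^jf_j+Y(1-\chi)$. Make three changes to the existing inputs:

- Add $p_B$ to the input of the $B$-th controller.
- Add $-K(1-\omega)$ to the input of every neuron of the core.
- Add $4D(1-\psi)$ to the input of the neuron $u$ of Lemma 4.3.

From any initial state we eventually have $\chi=\psi=\omega=1$ and $\iota=f_j=p_B=0$, with all their inputs outside $[0,1]$. From then on the added terms vanish. The conclusions of Step 3 therefore remain true.

Now start with visible state $y$ and all other neurons at $0$. The neuron $\iota$ equals $H\nu(y)/D$ at time $1$ and vanishes afterwards. Thus $D\psi=t+H\nu(y)$ at times $t\ge2$, until $\psi$ saturates. It follows that $\omega$ jumps from $0$ to $1$ at time $t_y$. Up to that time the core stays at $0$ and $R=F^t(Y)$. Also, from time $2$ until $\psi$ saturates, $u=1$ and $\kappa=0$.

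At time $t_y$ we have $p_B=F^{t_y-B}(Y)$. One step later every $p_B$ is $0$, the $B$-th controller lies in $J_{y,B}$ by (1) and (6), and the other neurons of the core are still $0$. These finitely many states of the core do not depend on $\tau$. By Lemmas 4.1 and 4.2, for small $\tau$ each converges to its chosen accepted attractor.

Take $D$ so large that, for every $y$, the gates have reached their final values before $\psi$ saturates. Then $u$ stays at $1$, and the orbit converges to an attractor displaying $\Phi(y)$.

**Step 5. The number of neurons.** Each cell accounts for $w+3$ neurons, including its $p_B$, and each data cell accounts for two more gates. The total is at most
$$(w+5)(1+\theta)s+O_w(r+g+n+|\Gamma|)\le(1-\theta)N+O_w(\delta N)+o(N),$$
by (4). For small $\delta$ this is less than $N$. Pad the network to $N-1$ neurons and apply Remark 2.1. $\square$

## 6. CONCLUSIONS

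The attractors of a saturated linear network with $N$ neurons hold $(\log_2 3+o(1))N^3$ bits in the choice of the faces they occupy. For words of length $o(N)$, all of this capacity can be used to store a prescribed set, with no spurious words and with every orbit convergent. The constant reflects the three states of a neuron: the two saturated states and the free state. The fixed points inside faces, once stabilized, raise the capacity by a factor of at least $\log_2 3$ over that of the vertices.

These are statements about exact dynamics. We make no claim of tolerance to noise of a fixed size, and the recall in Step 4 takes time exponential in $n$. High precision cannot be avoided: weights with $p$ bits give at most $2^{p(N^2+N)}$ networks, so the full capacity requires $p\ge(\log_2 3-o(1))N$. We have not shown that this precision suffices. We also leave open the exact constants for symmetric weights and for words whose length is a fixed fraction of $N$.
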